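# Minimax rates for discriminant analysis with errors in variables on an unknown manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two learning samples of size $n$ are observed in $\mathbb R^d$ with additive errors of known law, and an error-free input has to be classified. The error-free variables lie on an unknown smooth compact manifold of dimension $k$. The sum of their two densities is bounded above and below, and the difference is $\gamma$-Hölder with margin exponent $\alpha$.

For $N(0,\sigma^2I_d)$ errors, put $\tau^2=\sigma^2+d\sigma^4/n$. If $k\ge2$ and $\tau\le(\log n)^{-1/2}$, we show that the minimax excess risk is of order
$$\Big(n^{-1/(2\gamma+k)}\vee\frac{\tau}{\sqrt{\log(\mathrm e+n\tau^{2\gamma+k})}}\Big)^{\gamma(\alpha+1)},$$
with constants free of $n$, $d$ and $\sigma$. For ordinary smooth errors with independent coordinates and fixed $d$, only the $k$ largest degrees of ill-posedness enter the rate. The upper bounds hold for all $\alpha\ge0$. The lower bounds need a large enough class constant, either $\alpha<1$ and $\alpha\gamma\le k$ or $\alpha=1\le\gamma$, and a tail condition in the ordinary smooth case.

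## 1. Introduction

Let $f$ and $g$ be probability densities with respect to a measure $Q$ on $\mathbb R^d$. A classifier is a set $G\subset\mathbb R^d$, and an input is assigned to $f$ when it falls in $G$. The risk
$$R(G)=\frac12\Big[\int_{G^c}f\,dQ+\int_Gg\,dQ\Big]$$
is minimized by $G^\star=\{f\ge g\}$. In the errors-in-variables model, $G^\star$ has to be learned from
$$Z_j^{(i)}=X_j^{(i)}+\varepsilon_j^{(i)},\qquad j=1,\dots,n,\quad i=1,2.\tag{1.1}$$
Here all variables on the right are independent, the $X_j^{(1)}$ have density $f$, the $X_j^{(2)}$ have density $g$, and the errors have a known law $\eta$.

Without errors, the theory goes back to Mammen and Tsybakov [16] and Audibert and Tsybakov [2]. The study of (1.1) was initiated by Loustau and Marteau [14]; see also [15]. They take $Q$ absolutely continuous, and errors whose $i$th coordinate has a characteristic function of order $|t|^{-\beta_i}$. For $f-g$ of smoothness $\gamma$ and margin exponent $\alpha$, they obtain the excess risk
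$$n^{-\gamma(\alpha+1)/(\gamma(2+\alpha)+d+2\sum_{i=1}^d\beta_i)}.\tag{1.2}$$
Each coordinate is paid for twice, through $d$ and through $\beta_i$. For medical images, one of the applications that motivate [14], the exponent is close to zero. Gaussian errors are worse still.

With direct observations, the standard way out is to suppose that the data lie on a manifold $M$ of small dimension $k$. Rates then depend on $k$ only, even when $M$ is unknown [4]. It is not clear that this should help in (1.1). The errors move the data off the manifold, so that the observations are truly $d$-dimensional. Under Gaussian errors of fixed variance, $M$ itself can only be estimated at a logarithmic rate [11]. When $d$ is large, each error may be far longer than the diameter of $M$.

This paper determines the minimax rates when $Q$ is the volume measure of an unknown smooth manifold and $f+g$ is bounded above and below. The excess risk is of order $\lambda^{\gamma(\alpha+1)}$ for a resolution $\lambda$ that we compute. The lower bounds require either $\alpha<1$ and $\alpha\gamma\le k$, or $\alpha=1\le\gamma$, and a large enough class constant.

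Our main result concerns $N(0,\sigma^2I_d)$ errors, where $d$ and $\sigma$ may depend on $n$. Set
$$\tau^2=\sigma^2+\frac{d\sigma^4}{n},\qquad \lambda_n(\tau)=n^{-1/(2\gamma+k)}\vee\frac{\tau}{\sqrt{\log(\mathrm e+n\tau^{2\gamma+k})}}.\tag{1.3}$$
For $k\ge2$ and $\tau\le(\log n)^{-1/2}$, the resolution is $\lambda_n(\tau)$. Thus the ambient dimension acts only by raising the error variance from $\sigma^2$ to $\tau^2$. The error-free rate is attainable if and only if $\tau=O(n^{-1/(2\gamma+k)})$. This allows, for instance, errors that are $\sqrt n$ times longer than the diameter of $M$.

We also treat the errors of [14], with $d$ fixed and $\beta_1\ge\dots\ge\beta_d$. Under a tail condition, the resolution is
$$\lambda_n^\beta=n^{-1/(2\gamma+k+2\sum_{i=1}^k\beta_i)},\tag{1.4}$$
so that the remaining $d-k$ noisy coordinates do not affect the exponent.

Several ingredients have precedents. Fan [8] showed, for density estimation on the line, that Gaussian errors no larger than the bandwidth are harmless. The combination $\sigma^2+d\sigma^4/n$ is known from the clustering of two Gaussian populations [17]. Projection on principal components is used by Bing and Wegkamp [5] for linear discriminant analysis in factor models, and by Fan and Gu [9] for nonparametric regression. In these two papers, as in the recent study [21] of high-dimensional prediction, the new input is itself noisy. Kernel matrices of noisy high-dimensional data are analysed in [7], and the denoising of manifold data in [10]. We know of no earlier minimax rate for (1.1) on an unknown manifold.

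The Gaussian lower bound meets two obstacles. First, the classifier is evaluated at an error-free point, which carries exact information about $M$. This matters: when $M$ lies on the unit sphere, Corollary 1 uses that information to obtain a bound free of $d$. Second, averaging over $M$ makes the observations dependent, so that divergences no longer add up. We hide a direction that depends on the point to be classified, and we replace tensorization by a Bessel inequality for scores of high order.

The same inequality bears on a question of [14], which asks how the classification of a clean input compares with that of a noisy one. In high dimension, the inverse problem can be polynomially *easier* than the direct one (Proposition 1).

Section 2 gives the assumptions and the lower bounds, and Section 3 the classifiers and the upper bounds. Section 4 discusses what is left open. The proofs are in Section 5, with three lemmas in the Appendix.

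## 2. Lower bounds

### 2.1. Model setting

Fix integers $1\le k<d$ and reals $\gamma>0$, $\alpha\ge0$, $L\ge1$. Put $\ell=\lceil\gamma\rceil$ and $\nu=f-g$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $Q$ for the volume measure of $M$. The first assumption is a variant of the model in [1].

**Manifold assumption.** $M$ is a compact $k$-dimensional submanifold of $\mathbb R^d$ without boundary, with $M\subset B(0,L)$ and $Q(M)\le L$. For each $x\in M$ there is a map $\Psi_x:\{v\in\mathbb R^k:|v|\le1/L\}\to M$, whose image contains $M\cap B(x,1/L)$, such that
$$\Psi_x(0)=x,\qquad|\Psi_x(v)-\Psi_x(v')|\ge|v-v'|,\qquad|\partial^a\Psi_x|\le L\quad(1\le|a|\le\ell+2).$$

A smooth compact manifold satisfies this for some $L$, with $\Psi_x$ its parametrization over the tangent space. We do not assume that $M$ lies in a subspace of small dimension. With constants depending on $k$ and $L$ only,
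$$cr^k\le Q(B(x,r))\le Cr^k\qquad(x\in M,\ 0<r\le1).\tag{2.1}$$
In particular, $M$ is covered by $Cr^{-k}$ balls of radius $r$.

The $C^\gamma$ norm below is the maximum of the supremum norms of the derivatives of order at most $\ell-1$, and of the $(\gamma-\ell+1)$-Hölder seminorms of those of order $\ell-1$.

**Plug-in assumption.** On $M$ we have $1/L\le f+g\le L$, and $\|\nu\circ\Psi_x\|_{C^\gamma}\le L$ for all $x\in M$.

**Margin assumption.** $Q\{|\nu|\le t\}\le Lt^\alpha$ for all $t>0$.

Let $\mathcal F_{\rm man}$ be the class of triples $(M,f,g)$ that satisfy these three assumptions. As in [14, 16], we consider the two losses
$$d_\Delta(G,G^\star)=Q(G\Delta G^\star),\qquad d_{f,g}(G,G^\star)=\int_{G\Delta G^\star}|\nu|\,dQ=2\big(R(G)-R(G^\star)\big).$$
We write $d_\square$ for either of them, with $\kappa=\alpha$ for $d_\Delta$ and $\kappa=\alpha+1$ for $d_{f,g}$. The minimax risk is
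$$\mathcal R_n=\inf_{\hat G}\sup_{\mathcal F_{\rm man}}\mathbb E\,d_\square(\hat G,G^\star),$$
where $\hat G$ ranges over measurable subsets of $\mathbb R^d$ built from (1.1), without knowledge of $M$.

Let $\mathcal F[\eta](\xi)=\mathbb E\,\mathrm e^{\mathrm i\langle\xi,\varepsilon\rangle}$. We consider three kinds of errors.

**Noise assumptions.**

- **(G)** $\varepsilon\sim N(0,\sigma^2I_d)$ with $\sigma>0$.
- **(SG)** The coordinates of $\varepsilon$ are independent and centred, with variance $\sigma^2>0$ and sub-Gaussian norm at most $L\sigma$.
- **(OS)** $\varepsilon$ has a bounded density $\prod_i\eta_i$, and $c(1+|t|)^{-\beta_i}\le|\mathcal F[\eta_i](t)|\le C(1+|t|)^{-\beta_i}$ on $\mathbb R$, where $\beta_1\ge\dots\ge\beta_d>0$.

Since $M$ is compact, the lower bound under (OS) cannot use the customary heavy-tailed reference density. We use the following condition instead. It holds for Laplace and gamma densities.

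**Tail assumption.** For some integer $m\ge\beta_1$ and all $i\le k$, $\eta_i$ is $m$ times continuously differentiable on $\{|z|\ge1/8\}$, and $|\eta_i^{(m)}|\le C\eta_i$ there.

### 2.2. Lower bound for an error-free input

**Theorem 1.** *Suppose that either $0\le\alpha<1$ and $\alpha\gamma\le k$, or $\alpha=1\le\gamma$. There are $L_0$, $n_0$ and $c>0$ such that the following hold for $L\ge L_0$ and $n\ge n_0$.*

*(a) Under (G), if $k\ge2$ or $d\sigma^2\le n$, then*
$$\mathcal R_n\ge c\,\lambda_n(\bar\tau)^{\gamma\kappa},\qquad\bar\tau=\tau\wedge(\log n)^{-1/2}.$$
*Here $L_0$, $n_0$ and $c$ depend only on $k$, $\gamma$ and $\alpha$.*

*(b) Under (OS) and the Tail assumption, $\mathcal R_n\ge c\,(\lambda_n^\beta)^{\gamma\kappa}$. Here the constants also depend on $\eta$.*

The restriction $\alpha\gamma\le k$ is the one found in the error-free lower bound [2, Theorem 3.5]. The case $\alpha=1$ corresponds to densities that cross transversally, and it allows any smoothness $\gamma\ge1$.

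### 2.3. Lower bound for a noisy input

If the new input is noisy too, the risk of $G$ is
$$R^\eta(G)=\tfrac12\big[\mathbb P(Z^{(1)}\notin G)+\mathbb P(Z^{(2)}\in G)\big].$$

**Proposition 1.** *Assume (G) and $\alpha=1\le\gamma$. There are $L_0,n_0,C_0,c>0$, depending only on $k$ and $\gamma$, such that if $L\ge L_0$, $n\ge n_0$, $d\sigma^2\ge C_0n$ and $\tau\le(\log n)^{-1/2}$, then*
$$\inf_{\hat G}\sup_{\mathcal F_{\rm man}}\Big[\mathbb E R^\eta(\hat G)-\inf_GR^\eta(G)\Big]\ge c\tau^2.$$

Take $\tau=n^{-1/(2\gamma+k)}$ in this regime. By Theorem 2 below, the excess risk for a clean input is $O(\tau^{2\gamma})$. When $\gamma>1$, this is polynomially smaller than the excess risk for a noisy input, each being measured against its own Bayes rule.

## 3. Upper bounds

### 3.1. Estimation of $G^\star$

Take $n$ even, discarding one observation from each sample if necessary. The first halves of the samples are used to choose a linear map $A$ into a space of small dimension. The second halves are used for deconvolution through $A$. Because $A$ is linear, the errors remain additive and their law remains known. The manifold itself is never estimated.

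For a function $\phi(y)=\int\mathrm e^{\mathrm i\langle\xi,y\rangle}\mathsf m(d\xi)$, set
$$\phi^\eta(z)=\int\frac{\mathrm e^{\mathrm i\langle\xi,z\rangle}}{\mathcal F[\eta](\xi)}\,\mathsf m(d\xi),$$
so that $\mathbb E\phi^\eta(y+\varepsilon)=\phi(y)$. Given $A$, a kernel $\mathcal K$, a cutoff $\zeta_x$ and a bandwidth $\lambda$, let
$$\phi_x(y)=\zeta_x(y)\sum_{j=1}^\ell(-1)^{j+1}\binom\ell j\frac1{(j\lambda)^k}\,\mathcal K\Big(\frac{A(y-x)}{j\lambda}\Big).\tag{3.1}$$
Combining bandwidths in this way is the generalized jackknife of [18]. Here it also cancels the bias caused by the curvature of $M$. The classifier is
$$\hat G_n=\{x\in\mathbb R^d:\hat\nu(x)\ge0\},\qquad\hat\nu(x)=\frac2n\sum_{j>n/2}\big[\phi_x^\eta(Z_j^{(1)})-\phi_x^\eta(Z_j^{(2)})\big].\tag{3.2}$$
We put $\hat\nu(x)=0$ if the integral defining $\phi_x^\eta$ is not absolutely convergent. It remains to specify $A$, $\mathcal K$ and $\zeta_x$.

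*Under (G) or (SG).* Let $\mathbf Z$ be the $n\times d$ matrix whose rows are the two first halves. Let the columns of $V$ be $p$ leading orthonormal eigenvectors of $\mathbf Z\mathbf Z^\top$, where $p$ is a constant. Set
$$A=n^{-1/2}V^\top\mathbf Z,\qquad\zeta_x\equiv1.\tag{3.3}$$
Take for $\mathcal K$ a fixed nonnegative Schwartz function on $\mathbb R^p$, with $\mathcal K(0)=1$ and Fourier transform supported in the unit ball.

*Under (OS).* Let $\zeta:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For a small constant $r$, put $\zeta_x(y)=\prod_{i\le d}\zeta((y_i-x_i)/r)$ and
$$\Sigma_x=r^{-k-2}\int\zeta_x(y)(y-x)(y-x)^\top(f+g)(y)\,dQ(y).$$
Applying $\phi\mapsto\phi^\eta$ to each entry gives an unbiased estimator $\hat\Sigma_x$ based on the first halves. Let $S$ index its largest principal minor of order $k$. Take for $A=A_x$ the projection on the coordinates in $S$, and $\mathcal K=\zeta^{\otimes k}$.

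### 3.2. Upper bound

**Theorem 2.** *Let $\alpha\ge0$, $\gamma>0$ and $L\ge1$. For suitable constants $p,r,c_*,C_1,C,n_0$ and all $n\ge n_0$, the classifier (3.2) satisfies*
$$\sup_{\mathcal F_{\rm man}}\mathbb E\,d_\square(\hat G_n,G^\star)\le C\lambda^{\gamma\kappa}$$
*in each of the following cases:*

*(a) (G) holds, $\tau\le c_*$ and $\lambda=n^{-1/(2\gamma+k)}\vee C_1\tau/\sqrt{\log(\mathrm e+n\tau^{2\gamma+k})}$;*

*(b) (SG) holds, $\tau\le c_*$ and $\lambda=n^{-1/(2\gamma+k)}\vee C_1\tau$;*

*(c) (OS) holds and $\lambda=\lambda_n^\beta$.*

*In (a) and (b) the constants depend only on $k,\gamma,\alpha,L$. In (c) they also depend on $d$ and $\eta$. The classifier does not depend on $\alpha$.*

Under the hypotheses of Theorem 1, the bounds match:
$$\mathcal R_n\asymp\lambda_n(\tau)^{\gamma\kappa}\ \text{ under (G) with }\tau\le(\log n)^{-1/2},\qquad\mathcal R_n\asymp(\lambda_n^\beta)^{\gamma\kappa}\ \text{ under (OS).}$$

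Let us spell out the Gaussian case under these hypotheses. The error-free rate $n^{-\gamma\kappa/(2\gamma+k)}$ is attainable when $\tau=O(n^{-1/(2\gamma+k)})$. For $\kappa>0$ it is attainable only then, since $n^{1/(2\gamma+k)}\lambda_n(\bar\tau)$ is unbounded whenever $n^{1/(2\gamma+k)}\tau$ is.

Consider images with $d$ pixels and a fixed signal-to-noise ratio per pixel. After $M$ is rescaled to bounded size, $\sigma^2\asymp1/d$ and hence $\tau^2\asymp1/d$. The errors then cost nothing in rate exactly when $d\gtrsim n^{2/(2\gamma+k)}$. In that case the excess risk is $o(n^{-1/2})$ as soon as $\alpha\gamma>k/2$.

The term $\alpha\gamma$ in the denominator of (1.2) has no counterpart in (1.4), for a reason unrelated to the errors: by (2.1), we are in the strong density regime of [2]. The new feature of (1.4) is the truncated sum. An analytic relative is the trace theorem of [19] for functions of dominating mixed smoothness.

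### 3.3. Upper bound for normalized data

If $M$ lies on the unit sphere, the distance to a clean point $x\in M$ is determined by the linear form $\langle\cdot,x\rangle$. No projection has to be learned. Define $\tilde G_n$ by (3.2), with $\phi^\eta_x(z)$ replaced by
$$\sum_{j=1}^\ell(-1)^{j+1}\binom\ell j\frac1{(j\lambda)^k}\exp\Big(\frac{\langle z-x,x\rangle}{(j\lambda)^2}-\frac{\sigma^2}{2(j\lambda)^4}\Big).\tag{3.4}$$

**Corollary 1.** *Assume (G) with $\sigma\le1$, and let $\lambda=n^{-1/(2\gamma+k)}\vee\sqrt\sigma$. For every $(M,f,g)\in\mathcal F_{\rm man}$ with $M$ contained in the unit sphere,*
$$\mathbb E\,d_\square(\tilde G_n,G^\star)\le C\lambda^{\gamma\kappa},$$
*where $C$ depends only on $k,\gamma,\alpha,L$.*

There is no condition on $d$. The term $d\sigma^4/n$ in Theorem 1 therefore does not follow from the failure of principal component analysis alone.

## 4. Conclusion

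Table 1 collects the resolutions $\lambda$. In each row the excess risk is $O(\lambda^{\gamma(\alpha+1)})$.

| Errors | Resolution $\lambda$ | Matching lower bound |
|---|---|---|
| Ordinary smooth, $d$ fixed | $n^{-1/(2\gamma+k+2\sum_{i\le k}\beta_i)}$ | Theorem 1(b) |
| Gaussian, $\tau\le(\log n)^{-1/2}$ | $\lambda_n(\tau)$ | Theorem 1(a) |
| Sub-Gaussian, $\tau\le c_*$ | $n^{-1/(2\gamma+k)}\vee\tau$ | not claimed |
| Gaussian, $M$ on the unit sphere | $n^{-1/(2\gamma+k)}\vee\sqrt\sigma$ | not claimed |

*Table 1. Resolutions on an unknown manifold of dimension $k$.*

Some cases are not settled here. The lower bounds omit the margin exponents outside the range of Theorem 1. For curves with $d\sigma^2>n$, our construction has no room for a hidden direction. For $\tau>(\log n)^{-1/2}$, Theorem 1(a) excludes polynomial rates, but we do not determine the rate. The optimal dependence on $d$ under (OS) is also open.

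Finally, the classifiers use $\eta$, $k$, $\gamma$ and $L$. The coordinates of a point of $M$ are redundant, much as repeated measurements are. It would be interesting to know whether this redundancy can replace the knowledge of $\eta$ at no cost in the rate.

## 5. Proofs

The letters $c,C$ denote positive constants that may change at each occurrence. They have the dependence allowed in the statement being proved.

### 5.1. Proof of Theorem 1

The outline is that of Assouad's method, as in [2, 14]. We use continuous coefficients and a random embedding.

#### 5.1.1. Construction of the prior

Let $\varphi$ be a smooth even convex function that vanishes exactly on $[-2,2]$, and let
$$M_0=\Big\{(y,y')\in\mathbb R^k\times\mathbb R:\ \sum_{i\le k}\varphi(y_i)+y'^2=1\Big\}.$$
This is a smooth compact hypersurface. It contains the flat face $[-2,2]^k\times\{1\}$, which we identify with $[-2,2]^k$. Let $Q_0$ be its volume measure and $g_0$ the uniform density. Define
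$$\nu_0=0\quad(\alpha=0),\qquad\nu_0=a_0\,y'|y|^{k/\alpha}\quad(0<\alpha<1),\qquad\nu_0=a_0\,y_1\quad(\alpha=1),$$
with $a_0>0$ so small that $|\nu_0|\le g_0/4$. The hypotheses give $\nu_0\in C^\gamma$, and $\int\nu_0\,dQ_0=0$ by symmetry. The hyperplanes $\{y'=0\}$ and $\{y_1=0\}$ meet $M_0$ transversally, so $Q_0\{|\nu_0|\le u\}\le Cu^\alpha$.

Let $I=[-1/4,1/4]^k$ and $0<h\le1/16$. We shall choose finitely many smooth functions $\psi_j$, supported in $[-1,1]^k$, with three properties:

- **(W1)** $\int\psi_j=0$, and $|\partial^a\psi_j|\le Ch^{-|a|}$ for $|a|\le\ell$.
- **(W2)** Each point lies in the support of at most $C$ of the $\psi_j$.
- **(W3)** For each $y\in I$ there is an index $j(y)$ with $|\psi_{j(y)}(y)|\ge1/2$.

Let the $\theta_j$ be independent and uniform on $[-1,1]$. For a small constant $c_0$, set
$$t=c_0h^\gamma,\qquad\nu_\theta=\nu_0+t\sum_j\theta_j\psi_j,\qquad f_\theta=g_0+\nu_\theta.$$
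Then $f_\theta$ is a density, $f_\theta\ge g_0/2$, and $\|\nu_\theta\|_{C^\gamma}\le C$.

The triple $(M,f,g)$ is the image of $(M_0,f_\theta,g_0)$ under
$$\iota(Y)=U(Y+2e_2),\qquad Y\in\mathbb R^{k+1}.$$
The $d\times(k+1)$ matrix $U$ is either the canonical injection, or has independent $N(0,1/d)$ entries and is independent of $\theta$. The second choice is made only when $d\ge n$.

#### 5.1.2. Verification of the assumptions

Fix $\delta>0$. We show that $(M,f,g)\in\mathcal F_{\rm man}$ with probability at least $1-\delta$, once $L_0$ and $n_0$ are large enough.

For large $n$, the singular values of $U$ lie in $[1/2,2]$ with probability at least $1-\delta/2$. Up to an isometry, $U$ then belongs to a fixed compact set of invertible matrices of order $k+1$. The Manifold assumption therefore holds uniformly. The Jacobian of $\iota$ on $M_0$ is smooth and bounded above and below, uniformly in $U$, so the Plug-in assumption holds too.

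It remains to check that $Q_0\{|\nu_\theta|\le u\}\le Cu^\alpha$. There is nothing to prove for $\alpha=0$.

Let $\alpha=1\le\gamma$. The perturbation has gradient at most $Cc_0h^{\gamma-1}\le a_0/2$, so $\partial_1\nu_\theta\ge a_0/2$ on the face. Elsewhere $\nu_\theta=\nu_0$. The bound follows.

Let $0<\alpha<1$. For $u\ge t$, use $|\nu_\theta-\nu_0|\le Ct$. For $u<t$ only $I$ needs attention, because $|\nu_\theta|>t$ on $[-1,1]^k\setminus I$ when $c_0$ is small. By (W3), $\nu_\theta(y)$ has a density bounded by $1/t$ for each $y\in I$. Hence $\mathbb E|\nu_\theta(y)|^{-\alpha}\le Ct^{-\alpha}$, and
$$\mathbb E\int_{I\cap\{|\nu_0|\le Ct\}}|\nu_\theta|^{-\alpha}\le C.$$
With probability at least $1-\delta/2$, this integral is at most $2C/\delta$. Markov's inequality then gives the bound for all $u<t$ at once.

#### 5.1.3. Reduction to one coefficient

Fix a classifier $\hat G$. For $y\in I$, put $\pi_y(\theta)=\mathbb P(\iota(y)\in\hat G\mid\theta)$, where the probability is over $U$ and the data. We shall prove that, whatever the values of the other coefficients,
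$$\theta_{j(y)}\mapsto\pi_y(\theta)\ \text{ has oscillation at most }1/2\text{ on }[-1,1].\tag{5.1}$$

Assume this for the moment. The set $H=\{y\in I:|\nu_0(y)|\le t/16\}$ has measure at least $ct^\alpha$. Fix $y\in H$ and let $j=j(y)$. By (W1) and (W2), the event
$$|\theta_j|\ge1/2,\qquad\Big|\sum_{l\ne j}\theta_l\psi_l(y)\Big|\le1/16$$
has probability at least a constant $c_1>0$. On it, $|\nu_\theta(y)|\ge t/8$, and the sign of $\nu_\theta(y)$ changes with that of $\theta_j$.

Pair $\theta_j$ with $-\theta_j$ and apply (5.1). With probability at least $c_1/4$, the event occurs and $\iota(y)$ is misclassified. Taking $\delta=c_1/8$ in Section 5.1.2, we may also require the good event of that section and keep probability $c_1/8$. Integration over $H$ gives
$$\mathcal R_n\ge ct^\kappa\ge ch^{\gamma\kappa}.\tag{5.2}$$

#### 5.1.4. Gaussian errors

*Choice of the functions.* Let $\Lambda=n\bar\tau^{2\gamma+k}$ and set
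$$N=1,\ \ h=\frac{n^{-1/(2\gamma+k)}}{16}\quad\text{if }\Lambda\le1;\qquad N=\lceil\log(\mathrm e+\Lambda)\rceil,\ \ h=\frac{\bar\tau}{16\sqrt N}\quad\text{if }\Lambda>1.$$
In both cases $h\ge c\lambda_n(\bar\tau)$, $N\le2\log n$ and $W:=Nh\le1/8$.

We use the classical cutoff with controlled derivatives [12, Section 1.4]. Convolve $\mathbf 1_{[-3/2,3/2]}$ with $N+\ell$ copies of a smooth even density, scaled to have support in $\{|x|\le1/(2N+2\ell)\}$. Placing each derivative on a different factor shows that the $r$th derivative is at most $(CN)^r$ for $r\le N+\ell$. Let $\chi$ be the $k$-fold tensor power of this function. It equals $1$ on $[-1,1]^k$ and vanishes outside $[-2,2]^k$.

The $\psi_j$ are the functions
$$x\mapsto\chi_z(x)\sin\big(\omega(x_1-z_1)\big),\qquad\chi_z(x)=\chi\Big(\frac{x-z}W\Big),\qquad\omega=\frac{C_2}h.$$
Here $C_2\ge\pi$ is a constant chosen below. The centre $z$ runs over the grid $W\mathbb Z^k\cap[-1/2,1/2]^k$ and over its translate by $\pi e_1/(2\omega)$. Properties (W1) and (W2) are clear, and (W3) follows from $\max(|\sin|,|\cos|)\ge1/2$.

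*The hidden direction.* Fix $y\in I$. If $\sigma\ge\bar\tau/2$, let $U$ be the canonical injection and $w=e_1$. This covers the case $d\sigma^2\le n$.

If $\sigma<\bar\tau/2$, then
$$k\ge2,\qquad\sigma\le1,\qquad d\sigma^2\ge n,\qquad d\sigma^4/n\ge\bar\tau^2/2.$$
Let $U$ be Gaussian, and let $w$ be the unit vector along $(y_2+2,-y_1,0,\dots,0)$. It is parallel to the face, satisfies $w_1\ge1/2$, and is orthogonal to $(y,1)+2e_2$. Thus the point $\iota(y)$ is determined by the restriction of $U$ to $w^\perp$. The vector $u=Uw\sim N(0,I_d/d)$ is independent of this restriction. Note that $w$ depends on $y$, while the prior does not.

Let $Y_1,\dots,Y_{2n}\in M_0$ be the latent points, the first $n$ having density $f_\theta$. Put
$$\Phi(Y_1,\dots,Y_{2n})=\mathbb P\big(\iota(y)\in\hat G\mid Y_1,\dots,Y_{2n}\big).$$
This function is defined on all of $(\mathbb R^{k+1})^{2n}$ and does not depend on $\theta$.

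Fix $U$ on $w^\perp$, and fix the components of the $Y_i$ in $w^\perp$. The event $\{\iota(y)\in\hat G\}$ then depends only on the vectors $s_iu+\varepsilon_i$, where the $s_i=\langle Y_i+2e_2,w\rangle$ are bounded. Apply Lemma A.1, and average over the restriction of $U$ using Jensen's inequality. We obtain
$$\sum_i(\partial_{i,w}^r\Phi)^2\le(Cr/\bar\tau^2)^r,\qquad1\le r\le N,\tag{5.3}$$
where $\partial_{i,w}$ differentiates in $Y_i$ along $w$.

*Proof of (5.1).* For $x$ in the face, let
$$T(x)=\sum_{i\le n}\big(\mathbb E_\theta[\Phi\mid Y_i=x]-\mathbb E_\theta\Phi\big).$$
We have $\pi_y(\theta)=\mathbb E_\theta\Phi$. Differentiating the product density and using $\int\psi_j=0$ gives
$$\frac{\partial\pi_y}{\partial\theta_j}=t\int\psi_jT.\tag{5.4}$$
By independence, $\sum_i\operatorname{Var}\mathbb E_\theta[\Phi\mid Y_i]\le\operatorname{Var}\Phi\le1$. Combine this bound and (5.3) with the Cauchy–Schwarz and Jensen inequalities, and recall that $f_\theta\ge g_0/2$. In $L^2$ of the face, we get
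$$\|\partial_w^rT\|_2\le C\sqrt n\,\big(C\sqrt N/\bar\tau\big)^r,\qquad0\le r\le N.\tag{5.5}$$

If $\Lambda\le1$, the case $r=0$ bounds the modulus of (5.4) by $Ct\sqrt{nh^k}\le Cc_0$.

If $\Lambda>1$, integrate by parts $N$ times along $w$. We have $|\partial_w^r\chi_z|\le(C/h)^r$ and $\sqrt N/\bar\tau\le1/h$. Leibniz's rule and (5.5) give
$$\Big|\int\psi_jT\Big|\le\Big(\frac2\omega\Big)^N\big\|\partial_w^N(\chi_zT)\big\|_1\le C\sqrt{nW^k}\Big(\frac{C}{\omega h}\Big)^N.$$
The last constant $C$ does not depend on $C_2$, so we may choose $C_2$ to make the last factor at most $\mathrm e^{-N}$. Since $nh^{2\gamma+k}\le\Lambda\le\mathrm e^N$, the modulus of (5.4) is at most
$$Cc_0\sqrt\Lambda\,N^{k/2}\mathrm e^{-N}\le Cc_0.$$

In both cases (5.1) holds for small $c_0$, and (5.2) proves (a).

#### 5.1.5. Ordinary smooth errors

Let $U$ be the canonical injection and $h=\lambda_n^\beta/16$. Choose a smooth $\varrho$ supported in $[-2,2]$ with $\varrho^{(m)}=1$ on $[-1,1]$, and put $\psi=\varrho^{(m)}(\cdot/h)$. The translates of $\psi^{\otimes k}$ by the points of $h\mathbb Z^k\cap[-1/2,1/2]^k$ satisfy (W1)–(W3). We claim that for $i\le k$,
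$$\int\frac{(\psi*\eta_i)^2}{\mathbf 1_{[-1,1]}*\eta_i}\le Ch^{2\beta_i+1},\tag{5.6}$$
with the convention $0/0=0$.

Plancherel's identity and $m\ge\beta_i$ give $\|\psi*\eta_i\|_2^2\le Ch^{2\beta_i+1}$. On $[-1/4,1/4]$ the denominator is at least $\int_{-3/4}^{3/4}\eta_i$, and the numerator vanishes there if this constant is zero. Outside this interval, integration by parts and the Tail assumption give
$$|\psi*\eta_i|\le Ch^m\,\mathbf 1_{[-2h,2h]}*\eta_i.$$
That region contributes at most $Ch^{2m+1}$, which proves (5.6).

Now change one coefficient $\theta_j$, and compare the two laws of $Z_1^{(1)}$. We have $f_\theta\ge g_0/2$ on the cube of half-width $1$ around the centre of $\psi_j$, and the last $d-k$ coordinates of $\iota$ are constant on the face. The $\chi^2$ divergence is thus at most $Ct^2$ times the product of the integrals (5.6), hence at most $Cc_0^2/n$. For small $c_0$, the total variation distance between the laws of the samples is at most $1/2$. This gives (5.1) and proves (b). ∎

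### 5.2. Proof of Proposition 1

Use the construction above with $\theta=0$, $\nu_0=a_0y_1$ and $U$ Gaussian. For a set $G$, let $\pi(Y)=\mathbb P(\iota(Y)+\varepsilon\in G)$. Then
$$R^\eta(G)-R(G^\star)=\frac12\int|\nu_0|\,\big|\pi-\mathbf 1_{\{y_1\ge0\}}\big|\,dQ_0.\tag{5.7}$$
Suppose that the singular values of $U$ lie in $[1/2,2]$, and let $U^+$ be its pseudo-inverse. The half-space $\{z:\langle U^+z,e_1\rangle\ge0\}$ reads $y_1$ with a Gaussian error of standard deviation at most $2\sigma$. Hence $\inf_GR^\eta(G)\le R(G^\star)+C\sigma^2$.

For $G=\hat G$, let $\bar\pi$ be the average of $\pi$ over $U$ and the data. Apply Lemma A.1(ii) as in Section 5.1.4, with $r=1$, $w=e_1$ and $2n+1$ points. This gives $|\partial_1\bar\pi|\le C/\tau$ on the face.

Restrict the integral in (5.7) to the strip $\{y\in I:|y_1|\le c\tau\}$. On this strip, $\bar\pi$ changes by at most $1/2$ under $y_1\mapsto-y_1$. The restricted integral therefore has expectation at least $c\tau^2$. It is always at most $C\tau^2$, so discarding the exceptional $U$ costs $o(\tau^2)$.

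The minimax excess risk is thus at least $c\tau^2-C\sigma^2$. Since $\sigma^2\le\tau^2/C_0$, it suffices to take $C_0$ large. ∎

### 5.3. Proof of Theorem 2

#### 5.3.1. A first inequality

Fix $x\in M$ and $q=\alpha+2$. We shall find an event $\mathcal E_x$, independent of the second halves and of probability at least $1-C\mathrm e^{-cn}$, on which two conditions hold. The first is geometric:
$$|A(y-x)|\ge c|y-x|\quad(y\in M,\ \zeta_x(y)\ne0),\qquad|A\,\partial^a\Psi_x|\le C\quad(1\le|a|\le\ell+1).\tag{5.8}$$
The second is that, for some $v\le Cn\lambda^{2\gamma}$ and a fresh observation $Z$ from either sample,
$$\mathbb E|\phi_x^\eta(Z)|^2\le Cv,\qquad\mathbb E|\phi_x^\eta(Z)|^q\le Cv^{q-1}.\tag{5.9}$$

Work conditionally on the first halves, on $\mathcal E_x$. By (5.8) and Lemma A.2, $\mathbb E\hat\nu(x)=a_x\nu(x)+O(\lambda^\gamma)$ with $a_x\ge c$. By (5.9) and Rosenthal's inequality,
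$$\mathbb E|\hat\nu(x)-a_x\nu(x)|^q\le C\big[\lambda^{\gamma q}+(v/n)^{q/2}+(v/n)^{q-1}\big]\le C\lambda^{\gamma q}.$$
If $x$ is misclassified, then $|\hat\nu(x)-a_x\nu(x)|\ge a_x|\nu(x)|$. Removing the conditioning, we obtain
$$\mathbb P(x\in\hat G_n\Delta G^\star)\le C\Big(1\wedge\frac{\lambda^\gamma}{|\nu(x)|}\Big)^q+C\mathrm e^{-cn}.$$
As in [2, Lemma 3.1], integrate over the dyadic shells of $|\nu|/\lambda^\gamma$. The Margin assumption gives
$$\mathbb E\,d_\square(\hat G_n,G^\star)\le C\sum_{j\ge0}(2^j\lambda^\gamma)^\kappa\,2^{-jq}+C\mathrm e^{-cn}\le C\lambda^{\gamma\kappa}.$$
It remains to establish (5.8) and (5.9).

#### 5.3.2. Gaussian and sub-Gaussian errors

Lemma A.3 provides an event on which (5.8) holds and $\sigma\|A\|\le C\tau$. Put $s=\tau/\lambda$. We take $c_*\le1/C_1$, so that $\lambda\le1$.

The function $\phi_x^\eta(z)$ is a fixed linear combination of terms $b^{-k}\tilde{\mathcal K}(A(z-x)/b)$ with $b=j\lambda$. The Fourier transform of $\tilde{\mathcal K}$ is that of $\mathcal K$, multiplied by $1/\mathcal F[\eta](A^\top\xi/b)$.

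Under (G), this multiplier is $\exp(\sigma^2|A^\top\xi|^2/(2b^2))$. On the unit ball, it and its derivatives of order at most $k+1$ are bounded by $C\mathrm e^{Cs^2}$.

Under (SG), for $C_1$ large and $|\xi|\le1$,
$$|1-\mathcal F[\eta](A^\top\xi/b)|\le\sigma^2\|A\|^2/(2b^2)\le1/2.$$
The derivatives of this characteristic function are bounded by moments of $|A\varepsilon|/b$. The same bound on the multiplier follows.

In both cases, therefore, $|\tilde{\mathcal K}(z)|\le C\mathrm e^{Cs^2}(1+|z|)^{-k-1}$. With (5.8), this gives for $y\in M$
$$|\phi_x^\eta(y+\varepsilon)|\le C\lambda^{-k}\mathrm e^{Cs^2}\Big(1+\frac{|y-x|}\lambda\Big)^{-k-1}\Big(1+\frac{|A\varepsilon|}\lambda\Big)^{k+1}.$$
Each moment of $|A\varepsilon|/\tau$ is bounded by a constant, and (2.1) gives $\int(1+|y-x|/\lambda)^{-k-1}dQ(y)\le C\lambda^k$. Hence (5.9) holds with $v=\lambda^{-k}\mathrm e^{C_3s^2}$, where $C_3$ does not depend on $q$.

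In case (b), $s\le1/C_1$, so $v\le C\lambda^{-k}\le Cn\lambda^{2\gamma}$. In case (a), take $C_1\ge1$ with $C_1^2\ge2C_3$, and put $\Lambda=n\tau^{2\gamma+k}$. Then
$$\mathrm e^{C_3s^2}\le(\mathrm e+\Lambda)^{1/2}\le C\Big(1\vee\frac{\Lambda}{[\log(\mathrm e+\Lambda)]^{\gamma+k/2}}\Big)\le Cn\lambda^{2\gamma+k},$$
which is the required bound on $v$.

#### 5.3.3. Ordinary smooth errors

Let $D$ be the $d\times k$ differential of $\Psi_x$ at $0$, and $D_S$ the matrix of its rows indexed by $S$. Substitute $y=\Psi_x(u)=x+Du+O(|u|^2)$ in the definition of $\Sigma_x$. For small $r$, this gives $\Sigma_x=DBD^\top+O(r)$, where
$$B=r^{-k-2}\int uu^\top\,\big(\zeta_x\cdot(f+g)\big)(\Psi_x(u))\,J_x(u)\,du$$
and $J_x\in[1,C]$ is the Jacobian of $\Psi_x$. The scalar weight in this integral is bounded, vanishes for $|u|>Cr$, and is bounded below for $|u|\le cr$. The eigenvalues of $B$ therefore lie in an interval $[c,C]$ that does not depend on $r$.

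For fixed $r$, the entries of $\hat\Sigma_x$ are averages of bounded variables. By Hoeffding's inequality, the event $\mathcal E_x=\{\|\hat\Sigma_x-\Sigma_x\|\le r\}$ has probability at least $1-C\mathrm e^{-cn}$. On this event, each principal minor of order $k$ equals
$$\det B\,(\det D_S)^2+O(r).$$
By the Cauchy–Binet formula, $\sum_S(\det D_S)^2=\det(D^\top D)\ge1$. For small $r$, the selected set thus satisfies $|\det D_S|\ge c$, with $c$ independent of $r$.

If $y\in M$ and $\zeta_x(y)\ne0$, then $y=\Psi_x(u)$ with $|u|\le\sqrt d\,r$. Hence, for small $r$,
$$|A(y-x)|\ge c|u|-C|u|^2\ge c|y-x|.$$
The second part of (5.8) holds because $A$ is a projection.

Once $\ell\lambda\le r/2$, each term of $\phi_x$ is a tensor product of dilates of $\zeta$. The scale is $j\lambda$ for the coordinates in $S$, and $r$ for the others. Assumption (OS) and Plancherel's identity give
$$\|\phi_x^\eta\|_2^2\le C\lambda^{-k-2\sum_{i\in S}\beta_i},\qquad\|\phi_x^\eta\|_\infty\le C\lambda^{-k-\sum_{i\in S}\beta_i}.$$
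The density of $Z$ is bounded by $\|\eta\|_\infty$. So (5.9) holds with $v=\lambda^{-k-2\sum_{i\le k}\beta_i}=n\lambda^{2\gamma}$. ∎

### 5.4. Proof of Corollary 1

For unit vectors $x$ and $y$, we have $\langle y-x,x\rangle=-|y-x|^2/2$. The expectation of (3.4) at $z=y+\varepsilon$ is therefore (3.1) with $A=I_d$, $\zeta_x\equiv1$ and $\mathcal K(z)=\mathrm e^{-|z|^2/2}$. Condition (5.8) is immediate, and this kernel meets the hypotheses of Lemma A.2 with constants free of $d$.

The error enters through $\exp(\langle\varepsilon,x\rangle/(j\lambda)^2)$, whose moments are bounded because $\sigma\le\lambda^2$. By (2.1), condition (5.9) holds with $v=\lambda^{-k}$. Section 5.3.1 now applies. ∎

## Appendix

The first lemma uses scores of high order, in the manner of Bhattacharyya [3]. The determinant identity in its proof is a standard tool for spiked covariance models; see, for example, [6].

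**Lemma A.1.** *Let $n$ be large, $n'\le3n$, $0<\bar\tau\le(\log n)^{-1/2}$ and $s\in[-R,R]^{n'}$. Let $P_s$ be the law of $(s_iu+\varepsilon_i)_{i\le n'}$, where the $\varepsilon_i$ are independent $N(0,\sigma^2I_d)$ vectors. Suppose that one of the following holds:*

*(i) $u$ is a fixed unit vector and $\sigma\ge\bar\tau/2$;*

*(ii) $u\sim N(0,I_d/d)$ is independent of the $\varepsilon_i$, $\sigma\le1$, $d\sigma^2\ge n$ and $d\sigma^4/n\ge\bar\tau^2/2$.*

*Then for each measurable $F$ with values in $[0,1]$ and each integer $1\le r\le2\log n$,*
$$\sum_{i\le n'}\Big(\frac{\partial^r}{\partial s_i^r}\int F\,dP_s\Big)^2\le\Big(\frac{Cr}{\bar\tau^2}\Big)^r,$$
*where $C$ depends only on $R$.*

*Proof.* Put $\mathcal L_i(a)=dP_{s+ae_i}/dP_s$ and $H_i=\mathcal L_i^{(r)}(0)$. The sum equals $\sum_i(\mathbb E_sFH_i)^2$. It is at most the operator norm of the Gram matrix
$$\mathbb E_sH_iH_l=\partial_a^r\partial_b^rK_{il}(0,0),\qquad K_{il}(a,b)=\mathbb E_s\,\mathcal L_i(a)\mathcal L_l(b).$$
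All the laws are nondegenerate Gaussians, so differentiation under the integral is justified near $a=b=0$.

In case (i), $K_{il}=\exp(\delta_{il}ab/\sigma^2)$. The Gram matrix is $r!\,\sigma^{-2r}I$, and the claim follows.

In case (ii), put $\mu=1/(d\sigma^2)$. The hypotheses give
$$\mu\le1/n,\qquad d\ge n\ge r,\qquad dn\mu^2\le2/\bar\tau^2.$$
After division by $\sigma$, the $d$ columns of the data matrix are independent with law $N(0,\Sigma)$, where $\Sigma=I+\mu ss^\top$. Replacing $s$ by $s+ae_i$ adds to $\Sigma$ the matrix
$$D_i(a)=\mu\big(a\,e_is^\top+a\,se_i^\top+a^2e_ie_i^\top\big).$$
Gaussian integration gives
$$K_{il}(a,b)=\det(I-\Xi_{il})^{-d/2},\qquad\Xi_{il}=\Sigma^{-1}D_i(a)\,\Sigma^{-1}D_l(b).$$
The matrix $\Xi_{il}$ has rank at most two. We bound its eigenvalues for complex $a,b$ of modulus at most $\rho=c\bar\tau\sqrt r$, where $c$ is small. In particular, $\rho\le1$.

For $i=l$, use $\|\Sigma^{-1}\|\le1$ and $\|D_i(a)\|\le C\mu\rho\sqrt n$. The eigenvalues have modulus at most $Cn\mu^2\rho^2\le r/(2d)$.

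For $i\ne l$ we gain a factor $n$. Write $D_i(a)=V_iB(a)V_i^\top$, with
$$V_i=\big(\sqrt n\,e_i,\ s/\sqrt n\big),\qquad B(a)=\mu\begin{pmatrix}a^2/n&a\\a&0\end{pmatrix}.$$
Since $\Sigma^{-1}=I-\mu ss^\top/(1+\mu|s|^2)$, we have
$$V_i^\top\Sigma^{-1}V_l=\frac1{1+\mu|s|^2}\begin{pmatrix}-n\mu s_is_l&s_i\\s_l&|s|^2/n\end{pmatrix},$$
and the entries of this matrix are bounded. The nonzero eigenvalues of $\Xi_{il}$ are those of
$$B(a)\,(V_i^\top\Sigma^{-1}V_l)\,B(b)\,(V_l^\top\Sigma^{-1}V_i).$$
They have modulus at most $C\mu^2\rho^2\le r/(2nd)$.

Consequently, $\log K_{il}=\frac d2\sum_{j\ge1}\operatorname{tr}(\Xi_{il}^j)/j$ is holomorphic on the polydisc of radius $\rho$. There, $|K_{ii}|\le\mathrm e^r$, and $|K_{il}-1|\le2r/n$ for $i\ne l$. By Cauchy's inequalities, the absolute row sums of the Gram matrix are at most
$$(r!)^2\rho^{-2r}(\mathrm e^r+6r)\le(Cr/\bar\tau^2)^r.$$
This bounds its operator norm. ∎

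**Lemma A.2.** *Let $(M,f,g)\in\mathcal F_{\rm man}$ and $x\in M$. Let $\mathcal K\ge0$ be smooth with $\mathcal K(0)=1$, and suppose that its differentials of orders $0$ to $\ell$ have operator norm at most $C(1+|z|)^{-k-3\ell-1}$. Suppose that $0\le\zeta_x\le1$, that $\zeta_x=1$ on $B(x,c)$, and that (5.8) holds. Then there is $a_x\ge c$ such that, for $\lambda\le1$, the function (3.1) satisfies*
$$\Big|\int\phi_x\,\nu\,dQ-a_x\nu(x)\Big|\le C\lambda^\gamma.$$

*Proof.* Choose a constant $r\le1/L$ such that $\zeta_x=1$ on $\Psi_x(B(0,r))$. Let $\vartheta$ be a smooth cutoff equal to $1$ on $B(0,r/4)$ and supported in $B(0,r/2)$. With $J_x$ the Jacobian of $\Psi_x$, put
$$w=\vartheta\cdot(\nu\circ\Psi_x)\,J_x,\qquad\Theta=A(\Psi_x-x).$$
Then $\|w\|_{C^\gamma}\le C$.

Points of $M$ outside $\Psi_x(B(0,r/4))$ are at distance at least $r/4$ from $x$. By (5.8) and the decay of $\mathcal K$, for $0<b\le\ell$,
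$$b^{-k}\int\zeta_x(y)\,\mathcal K\Big(\frac{A(y-x)}b\Big)\nu(y)\,dQ(y)=\int_{\mathbb R^k}\mathcal K\Big(\frac{\Theta(bu)}b\Big)w(bu)\,du+O(b^\gamma).$$

For $b|u|\le r$, write $\Theta(bu)/b=\int_0^1D\Theta(\theta bu)u\,d\theta$. This vector has norm at least $c|u|$, and its $j$th derivative in $b$ has norm at most $C|u|^{j+1}$ for $j\le\ell$. The derivatives in $b$ of the first factor, up to order $\ell$, are therefore bounded by $C(1+|u|)^{-k-\ell-1}$.

As a function of $b$, the second factor has $C^\gamma$ norm at most $C(1+|u|)^\ell$, and it vanishes for $b|u|\ge r/2$. The product thus has $C^\gamma$ norm at most $C(1+|u|)^{-k-1}$ on $[0,\infty)$, which is integrable in $u$.

By Taylor's formula, the right-hand side is $P(b)+O(b^\gamma)$ for a polynomial $P$ of degree at most $\ell-1$. Its constant term is $a_x\nu(x)$, where
$$a_x=J_x(0)\int\mathcal K(D\Theta(0)u)\,du\ge c.$$
Finally, $\sum_{j=1}^\ell(-1)^{j+1}\binom\ell jP(j\lambda)=P(0)$. ∎

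The last lemma needs no spectral gap, and it does not require the principal directions in $\mathbb R^d$ to be estimated consistently.

**Lemma A.3.** *Assume (G) or (SG), and let $(M,f,g)\in\mathcal F_{\rm man}$. There are constants $p$ and $c_*$ with the following property. If $\tau\le c_*$, $n>p$ and $x\in M$, then with probability at least $1-C\mathrm e^{-cn}$ the map (3.3) satisfies (5.8) and $\sigma\|A\|\le C\tau$. All constants depend only on $k$, $\gamma$ and $L$.*

*Proof.* Write $\mathbf Z=\mathbf X+\sigma E$. The entries of $E$ are independent, centred and uniformly sub-Gaussian, with unit variance. We use two known bounds, each valid with probability at least $1-2\mathrm e^{-n}$:
$$\|EE^\top-dI_n\|\le C(\sqrt{nd}+n),\qquad\sup_{y\in\mathcal T}|Ey|\le C\Big(\sqrt n\,\sup_{y\in\mathcal T}|y|+\mathsf w(\mathcal T)\Big).$$
The first is [20, Theorem 4.6.1], applied to $E^\top$. The second is the matrix deviation inequality of [13], for a fixed bounded set $\mathcal T$ of Gaussian width $\mathsf w(\mathcal T)$.

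Let $\mathcal T$ be the union of $M$ and of the ranges of the $\partial^a\Psi_x$ for $1\le|a|\le\ell+1$. It lies in $B(0,L)$ and is covered by $C\delta^{-k}$ balls of radius $\delta\le1$. Dudley's inequality gives $\mathsf w(\mathcal T)\le C$, so
$$\sup_{y\in\mathcal T}|Ey|\le C\sqrt n.\tag{A.1}$$
It follows that $|E(y-x)|\le C\sqrt n\,|y-x|$ for $y\in M$. Near $x$ this is obtained by integrating the differential of $\Psi_x$, and elsewhere it is immediate.

*The latent points detect every secant.* Let $y\in M\setminus\{x\}$ and $e=(y-x)/|y-x|$. For a small constant $r_0$, there is $y'\in M$ with $\langle y'-x,e\rangle\ge r_0/2$. Indeed, if $|y-x|\ge r_0$, take $y'=y$. Otherwise $y=\Psi_x(u)$, and Taylor's formula shows that $y'=\Psi_x(r_0u/|u|)$ works. Hence $|\langle\cdot,e\rangle|\ge r_0/8$ on the ball of radius $r_0/8$ around $x$ or around $y'$.

Use (2.1), the bound $f+g\ge1/L$, and Hoeffding's inequality on a net of bounded size. With probability at least $1-C\mathrm e^{-cn}$, every ball of radius $r_0/8$ centred on $M$ contains at least $cn$ rows of $\mathbf X$. Then
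$$n^{-1/2}|\mathbf X(y-x)|\ge c_2|y-x|\qquad(y\in M).\tag{A.2}$$

*The leading eigenvectors retain them.* Let $\Gamma=(\mathbf Z\mathbf Z^\top-d\sigma^2I_n)/n$. By (A.1), the Frobenius norm of $E\mathbf X^\top$ is at most $Cn$. Hence, for $\tau\le1$,
$$\|\Gamma-\mathbf X\mathbf X^\top/n\|\le C\big(\sigma+\sigma^2\sqrt{d/n}+\sigma^2\big)\le C\tau.$$
The matrix $\mathbf X\mathbf X^\top/n$ has trace at most $L^2$. By Weyl's inequality, the $(p+1)$th eigenvalue of $\Gamma$ is at most $L^2/p+C\tau$. The columns of $V$ are leading eigenvectors of $\Gamma$, so
$$\|(I-VV^\top)\mathbf X\|^2/n\le L^2/p+C\tau.$$
Together with (A.2), this gives
$$|A(y-x)|\ge\big(c_2-(L^2/p+C\tau)^{1/2}-C\sigma\big)\,|y-x|.$$
None of these constants depends on $p$. For $p$ large and $c_*$ small, the bracket is at least $c_2/2$.

For $z\in\mathcal T$, (A.1) gives $|Az|\le n^{-1/2}|\mathbf Zz|\le L^2+C\sigma$. This completes (5.8). Finally,
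$$\sigma^2\|A\|^2\le\sigma^2\Big(\|\Gamma\|+\frac{d\sigma^2}n\Big)\le C\sigma^2+\frac{d\sigma^4}n\le C\tau^2.\qquad∎$$
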